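# Data-Centric Partial Order Reduction on Cyclic Architectures: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Stateless model checking under the observation (reads-from) equivalence produces one trace from each class of maximal traces. Under sequential consistency, this takes polynomial time per class on acyclic architectures. On cyclic architectures, deciding whether a candidate class exists is NP-complete. This does not determine the cost of exploration, which is measured against the number of classes.

We classify that cost for every minor-closed class of communication graphs. Let $n$ be the size of the program and $N$ its number of classes.

1. If the blocks (biconnected components) have bounded size, polynomial time per class suffices. This case follows from known techniques.
2. If the blocks have unbounded size but bounded cycle rank, as in rings and cacti, exploration takes quasi-polynomial total time $(2N)^{O(\log^2 n)}$, although testing a single class is NP-complete. Polynomial time per class would refute the Strong Exponential Time Hypothesis.
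3. In every other case, finding an assertion violation is NP-hard even when $N=O(n^2)$.

The main contribution is the algorithm of the second case. Its running time is governed by the number of races that can be reversed simultaneously, which is at most $\log_2 N$.

## 1 Introduction

*Stateless model checking.* A stateless model checker verifies a bounded concurrent program by running it under many schedules. Dynamic partial order reduction (DPOR) [7] groups the schedules into equivalence classes and aims to run one from each. A coarse equivalence is useful only if its classes can be generated efficiently.

*The observation equivalence.* Chalupa, Chatterjee, Pavlogiannis, Sinha and Vaidya [5] identify two traces when they have the same events and each read observes the same write. This can be exponentially coarser than the Mazurkiewicz equivalence. Their algorithm spends polynomial time per class when the communication graph of the processes is acyclic. Its central step, realizing a prescribed observation function, is NP-complete in general. For cyclic architectures they therefore use a finer equivalence, and they ask whether coarser ones can be explored.

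*An unresolved question.* On which architectures can the observation equivalence itself be explored efficiently? The hardness of realization does not answer this. A hard instance contains many races, and races tend to create many classes, which may pay for an expensive test. We show that this happens on some architectures and not on others, and we locate the boundary.

### 1.1 A Motivating Example

Consider a ring of $k$ processes in which process $i$ executes
$$\mathsf{write}\ x_i;\quad \mathsf{write}\ x_{i-1};\quad \mathsf{read}\ x_i,$$
with indices modulo $k$. Suppose we want each read to observe the write of its own process. The neighbor's write to $x_i$ must then come before that write or after the read. Trying all $2^k$ combinations is affordable, because the program has $2^k$ classes.

Now let each process set a flag if it observes its own write, and let process $i>1$ halt before reading $x_i$ unless it sees the flag of process $i-1$. At most $2k$ classes remain, but $k-1$ writes still have two possible placements each. An efficient algorithm must avoid searching through choices that have been serialized in this way.

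### 1.2 Our Contributions

A *block* of a graph is a maximal 2-connected subgraph, a bridge, or an isolated vertex. Its *cycle rank* is $|E|-|V|+1$. To *explore* a program is to output exactly one trace from each of its $N$ classes of maximal traces.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider programs of size $n$ whose communication graph lies in $\mathcal G$.*

1. *If all blocks in $\mathcal G$ have at most $b$ vertices, exploration takes time $N\cdot n^{b+O(1)}$.*
2. *If the blocks have unbounded size and bounded cycle rank, exploration takes time $(2N)^{O(\log^2 n)}$. Under the Strong Exponential Time Hypothesis (SETH), it cannot be done in time $N\cdot n^{O(1)}$.*
3. *If the blocks have unbounded cycle rank, reachability of a local state is NP-hard even for programs with $N=O(n^2)$. Hence exploration is not quasi-polynomial in $n+N$ unless NP has quasi-polynomial-time algorithms.*

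Forests fall under the first case, cacti under the second, and outerplanar graphs under the third. The upper bounds allow locks and do not need minor-closedness. The lower bounds use only reads and writes.

## 2 Preliminaries

### 2.1 Concurrent Computation Model

We use the model of [5]. A program has $k\ge2$ deterministic processes with acyclic control-flow graphs and runs under sequential consistency. An *event* reads or writes a shared variable, or acquires or releases a lock. A process releases only locks that it holds. Local computation takes polynomial time and is left implicit. The program size $n$ bounds $k$ and the length of every trace.

Two processes are adjacent in the *communication graph* if they access a common variable or lock. The *source* of a read in a trace is the last preceding write to its variable, or the initial value. The source of an acquire is defined likewise, using releases. Two traces are *observation equivalent* if they have the same events and sources.

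### 2.2 Annotations and Races

**Annotations.** An *annotation* $H$ consists of an event sequence for each process and a source for each read and acquire, subject to three conditions:

- Each sequence is an initial computation of its process under the values observed.
- The *causal order*, generated by program order and sources, is acyclic.
- No two acquires of a lock have the same source.

A *witness* of $H$ is a trace with these events and sources. If one exists, $H$ is *realizable*. We write $H\subseteq H'$ if $H$ is a causally downward-closed part of $H'$. A witness of $H'$ then restricts to a witness of $H$. The classes of maximal traces are the maximal realizable annotations. The *past* of a set of events includes the set itself.

Following sources backwards arranges all acquires and releases of a lock in one causal chain. Thus every linearization of the causal order respects the locks.

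**Fixed arcs.** Let $r$ be a read with source $w$, and let $w'$ be another write to the same variable. A witness must put $w'$ before $w$ or after $r$.

We draw a *fixed arc* from each source to its observer, and we draw $r\to w'$ if $r$ observes the initial value. An instance may also prescribe *extra* fixed arcs between events on the same variable, which witnesses must then respect. Let $\prec$ be the transitive closure of program order and fixed arcs. We apply two rules exhaustively:

- If $w'\prec r$, add the fixed arc $w'\to w$.
- If $w\prec w'$, add the fixed arc $r\to w'$.

If $\prec$ becomes cyclic, there is no witness. Assume that it is acyclic.

**Races.** The pair $(r,w')$ is a *race* if neither $w'\prec w$ nor $r\prec w'$. By the rules, $w'$ is then incomparable with both $w$ and $r$. The *events of the race* are $r$ and $w'$.

In a linear order, the race is *early* if $w'$ precedes $w$, and *late* if $r$ precedes $w'$. The witnesses are exactly the linear extensions of $\prec$ in which every race is early or late. The *arcs of a witness* are the fixed arcs, the arc $w'\to w$ of each early race, and the arc $r\to w'$ of each late race.

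A race is *open* when $w$ has been executed and $r$ has not. Executing an event is a *legal step* if its predecessors have been executed and it is not the write $w'$ of an open race. Witnesses are the complete sequences of legal steps.

Every arc joins equal or adjacent processes. A path or cycle of arcs and program order can be shortened along program order until it visits each process at most once. We always take paths and cycles in this form.

**Blocks.** The processes that access a variable form a clique. So each race, and each arc between different processes, belongs to one block. A *solution* for a block is a linear order on the events of its processes that satisfies program order and the block's arcs and races.

**Lemma 2** (cf. [4]). *Any choice of one solution per block extends to a witness.*

*Proof.* Add the blocks one at a time, so that each shares at most one process with the previous ones. The two orders to be merged agree on their common events, so they have a common linear extension. ∎

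A block with $b$ processes can be solved in time $n^{b+O(1)}$, by searching legal steps between vectors of process positions [8, 1, 4].

## 3 From Realization to Exploration

The following reduction adapts the method of Abdulla et al. [2, 1]. We include a proof that covers locks.

**Lemma 3.** *A program can be explored with $N\cdot n^{O(1)}$ steps and calls to a procedure that finds a witness of an annotation or reports that none exists.*

*Proof.* We define a tree of realizable annotations, rooted at the empty one. At a node $H$ that is not maximal, let $f$ be the enabled event of the least process. For each class $Y\supseteq H$, define an event $f_Y$:

- If $f$ is not an acquire, then $f_Y=f$.
- If $f$ acquires $l$, then $f_Y$ is the first acquire of $l$ in $Y\setminus H$. It exists, since otherwise $f$ would be enabled after $Y$.

The children of $H$ are the annotations $H\cup\mathrm{past}_Y(f_Y)$. Every class above $H$ contains exactly one child. The tree therefore has $N$ leaves and at most $(n+1)N$ nodes. We traverse it depth first, keeping the known children of each active node in a trie. It remains to discover all children. A write or release gives just one.

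*Reads.* We first test every source for $f$ in $H$, and the initial value. Whenever a class $X$ is output below $H$, we consider each write $w\in X\setminus H$ to the variable of $f$ whose past excludes $f$. Put $K=H\cup\mathrm{past}_X(w)$. Since $w$ is maximal in $K$, it can be scheduled last. So $K$ followed by $f$ observing $w$ is a child, and we store it.

Every child with a source $w\notin H$ is found, by induction on the size of its set $K$. Take a witness of $K-w$, append $f$, append $w$, and extend the result to a class $X$. The child contained in $X$ was tested at the start or has a smaller set $K$, so it is found. By induction on the height of the tree, $X$ is output. It yields the required child.

*Acquires.* We start with the child $H+f$. Whenever $X$ is output below $H$, we consider each acquire $f'\notin H$ of $l$ that occurs in $X$ or is pending at its end. Let $K$ be the union of $H$ with the past of the program-order predecessors of $f'$. If $K\setminus H$ contains no acquire of $l$, appending $f'$ to $K$ gives a child.

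Conversely, let $K+f'$ be a child with $f'\ne f$. Then $K+f$ is realizable. Any class containing it lies below $H+f$ and yields $K+f'$. ∎

Lemmas 2 and 3 prove Theorem 1(1).

## 4 Realizing Annotations in Architectures of Small Cycle Rank

**Intuition.** A block of small cycle rank consists of a few long chains of processes. A prefix of a witness has one position in each process, so there are exponentially many candidate prefixes. We choose a witness that delays the chains as much as possible. We then show that a few recorded positions determine all others, except on stretches that contain mutually concurrent races. Few such stretches exist, and repeated bisection eliminates them.

### 4.1 Fronts and Width

Let $\Phi$ be a set of pairs $(r,w')$ with distinct reads $r$, where $w'$ writes the variable of $r$ and is not its source. Let $H[\Phi]$ be the causal past of these events. We call $\Phi$ a *front* if

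1. no read of $\Phi$ causally precedes another event of $\Phi$, and
2. $H[\Phi]$ has a witness in which each $r$ precedes its $w'$.

Subsets of fronts are fronts. The *width* of $H$ is the largest size of a front. It is defined without regard to extra arcs.

**Lemma 4.** *Every annotation has width at most $\log_2N$.*

*Proof.* In the witness of $H[\Phi]$, each read of $\Phi$ is the last event of its process. Choose any subset of the pairs and move each chosen $r$ to just after its $w'$. This gives $2^{|\Phi|}$ traces, any two of which disagree on a source. Their maximal extensions are inequivalent. ∎

**Lemma 5.** *Let $\sigma$ be a witness and $\Phi$ a set of races with distinct reads. Then $\Phi$ is a front if either*

- *(a) all its races are late in $\sigma$, and no read of $\Phi$ precedes an event of $\Phi$ in $\prec$; or*
- *(b) its events form a $\prec$-antichain.*

*Proof.* The order $\prec$ contains the causal order. Restrict $\sigma$ to $H[\Phi]$. In case (b), also move the writes of $\Phi$, which are maximal, to the end. ∎

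### 4.2 Chains and Checkpoints

**Chains.** Fix a block of cycle rank $\rho\ge1$. Its vertices of degree at least three divide it into $O(\rho)$ paths. If it is a cycle, use two adjacent vertices instead. The paths with at least two inner vertices are *chains*. The *core* consists of the $O(\rho)$ processes that are not inner vertices of chains.

We draw a chain $p_0,\dots,p_m$ from left to right. No chain edge lies in a triangle. Hence a race on a chain edge has $w$ and $r$ in one process and $w'$ in the other. We call it *right-read* or *left-read* according to the side of $r$. Every leftward arc is therefore one of the following:

- a fixed arc;
- the arc of a late right-read race;
- the arc of an early left-read race.

A *direct path* follows program order and fixed arcs, and moves along the chain in only one direction. It may stay within one process or have length zero.

The *grid* of an edge $(L,R)$ has a point $(i,j)$ for each pair of positions of $L$ and $R$. A *legal grid path* advances one coordinate at a time, by steps that are legal for the arcs and races of this edge.

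**Checkpoints.** A solution for the block is *normal* if the increasing sequence of indices at which it executes core events is lexicographically least. A *checkpoint* is the event set of a prefix that ends with a core event. We write $I[p]$ for the number of events of process $p$ in $I$.

**Lemma 6 (Short descriptions).** *Suppose that $H$ has a witness and width at most $c$, where $c\ge1$. Every checkpoint of a normal solution can be computed in polynomial time from the instance and $O(\rho c\log k)$ integers between $0$ and $n$.*

The next two subsections prove this. Fix a normal solution $\sigma$, a checkpoint $I$ and a chain. By Lemma 2, $\sigma$ extends to a witness, so Lemma 5 applies to it.

### 4.3 Finding Good Gaps

**The window.** Let $W$ be the longest prefix of $\sigma$ containing $I$ for which some chain edge $e^*$ has no leftward arc with both ends in $W\setminus I$. Adding one event creates such arcs on at most one edge. Therefore:

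> **(W)** Either $W$ contains all events, or every chain edge other than $e^*$ has a leftward arc within $W\setminus I$.

There is a mirror-image window and edge for rightward arcs.

**Gaps.** To *record* a process $p$ is to put $p$ and $I[p]$ in the description. Initially we record the core and the endpoints of $e^*$ and of its mirror image. Let $P\subseteq I$ be the $\prec$-past of the events of $I$ in recorded processes.

A *gap* is the subpath between consecutive recorded processes, $a$ on the left and $b$ on the right. Within a gap we use these sets:

- $F_a$ contains the events reached by a direct path from an event of $a$ outside $I$. The set $F_b$ is defined likewise. Both are disjoint from $I$.
- $P^\tau$ contains the events with a direct path to one of the first $\tau$ events of $a$.
- $F^\tau$ contains the events reached by a direct path from the remaining events of $a$.

The gap is *good* if its races satisfy the following conditions, and *bad* otherwise.

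- **(G1)** Every race has an event in $P\cup F_a\cup F_b$.
- **(G2)** Every late race with $w'\in I$ has $r\in P$.
- **(G3)** For some $\tau$ with $I[a]\le\tau\le W[a]$, every late right-read race with $r\in W\setminus I$ has $r\in P^\tau$ or $w'\in F^\tau$.
- **(G4)** The mirror image of (G3) holds.

**Lemma 7.** *Whichever further processes are recorded, the chain has at most $12c$ bad gaps.*

*Proof.* For (G1), choose a violating race in each violating gap. Their events lie in unrecorded processes. Suppose that $f\prec f'$ for events chosen in different gaps. A path from $f$ to $f'$ enters the gap of $f'$ through an event of a recorded process. If that event lies in $I$, then $f\in P$. Otherwise $f'\in F_a\cup F_b$. Both are excluded, so the chosen events form an antichain. By Lemma 5(b), at most $c$ gaps violate (G1).

For (G2), again choose one violating race per gap. A path from a chosen read to an event of another chosen race lies in $I$ and meets a recorded process. This would put the read in $P$. By Lemma 5(a), at most $c$ gaps violate (G2).

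For (G3), set aside the gap $e^*$. Divide the others into four groups, by parity and by their side of $e^*$. Gaps in a group share no process. We scan one group from left to right, choosing at most one race per gap.

A *seed* is an event of $p_0$ outside $I$, or the read of a race already chosen. In the current gap, let $\tau$ count the events of $a$ in $W$ that no direct path from a seed reaches. These events form a prefix of $a$, and $\tau\ge I[a]$ because seeds lie outside $I$. If (G3) fails for this $\tau$, choose a violating race $(r,w')$. It has two properties.

- (i) No direct path leads from an earlier seed to $r$ or $w'$. Such a path would visit $a$ after its first $\tau$ events. As the race is late, it would also visit the process of $w'$ no later than $w'$. This would give $w'\in F^\tau$.
- (ii) A path that reaches $w'$ from the right can be redirected to end at $r$. Indeed, it leaves the right process before $r$, since $r\not\prec w'$.

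We show by induction that the chosen races satisfy Lemma 5(a). Let $(r_1,w_1')$ be an earlier one.

Suppose that a path leads from $r_1$ to $r$ or $w'$. By (i) it is not direct. So it runs left to $p_0$, re-enters the chain at $p_m$, and continues left. By (ii) we may end it at $r$. It then lies in $W\setminus I$ and crosses $e^*$ leftwards, which is impossible.

Suppose that a path leads from $r$ to $r_1$ or $w_1'$. If it is not direct, it ends with a direct path from an event of $p_0$ outside $I$, contrary to (i) for $r_1$. If it is direct, (ii) lets us end it at $r_1$. It then visits $a$ at an event $v\in W$. Since $r\notin P^\tau$, a direct path leads from a seed $s$ to $v$. Thus $s\prec r_1$, and by induction $s$ is not a chosen read. So $s$ belongs to $p_0$. The path from $s$ to $v$ visits the process of $r_1$ before $r_1$, again contrary to (i).

Hence at most $4c+1$ gaps violate (G3), and likewise (G4). The total is $10c+2\le12c$. ∎

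Now record the middle process of every bad gap that has an inner process, and repeat. Good gaps stay good, because $P$ only grows. After $\lceil\log_2k\rceil$ rounds, every gap with an inner process is good. We have recorded $O(c\log k)$ processes on the chain.

### 4.4 Decoding a Good Gap

Consider the time in $\sigma$ of the first $F_a$-event of a process, taken as infinite if there is none. This time is nondecreasing from left to right. The corresponding time for $F_b$ is nonincreasing. The gap therefore splits into a left part on which $F_b\subseteq F_a$ and a right part on which $F_a\subseteq F_b$.

Record the two processes where the parts meet, and enlarge $P$ accordingly. Keep $a$ and $b$ unchanged, and add the number $\tau$ of (G3) to the description. We decode the right part. The left part is symmetric and uses (G4).

> **(R)** Every race in the right part has an event in $P$, or its event in the right process lies in $F_b$.

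By (G1), such a race has an event in $P\cup F_b$. If a direct path from $b$ reaches its left event, that path leaves the right process before the right event, because the two are incomparable. This proves (R).

Consider the leftmost process of the gap with an event in $F_b\cap W$, if there is one. Call its left neighbor *exceptional*, and add the neighbor's name and position to the description. We compute all remaining positions from right to left.

Let $e=(L,R)$ be an edge of the right part, where $L$ is neither recorded nor exceptional and $j=I[R]$ is known. Define:

- $\ell$, the number of events of $L$ that lie in $P$ or precede one of the first $j$ events of $R$ in $\prec$;
- $j^*=\max(j,P^\tau[R])$;
- $U$, the set of events of $L$ that lie in $F^\tau$ or follow, in $\prec$, event number $\max(j^*,j+1)$ of $R$ (if it exists);
- $i^*$, the number of events of $L$ outside $U$.

The set $U$ is a suffix of $L$. All four can be computed without knowing $\sigma$ or $W$.

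**Lemma 8.** *$I[L]$ is the least $i_0\ge\ell$ for which the grid of $e$ has a legal path from $(i_0,j)$ to $(i^*,j^*)$.*

*Proof.* Put $i=I[L]$. Clearly $i\ge\ell$.

*The position $i$ qualifies.* Follow the grid path of $\sigma$ from $(i,j)$ to its first point of the form $(i_1,j^*)$. This happens within $W$, since $P^\tau\subseteq W$. If $j^*=j$, then $U$ is disjoint from $I$. If $j^*>j$, then event $j^*$ of $R$ precedes all of $U$. In both cases $i_1\le i^*$.

We claim that $L$ can continue alone to $(i^*,j^*)$. An event blocked by a fixed arc would lie in $U$. So suppose that $L$ is blocked at a write $w'\notin U$ by an open right-read race $(r,w')$.

This race is late in $\sigma$. We have $r\notin I\cup P^\tau$ and $w'\notin F^\tau$, so (G3) gives $r\notin W$. Consequently $w'\notin W$ and $U\cap W=\emptyset$. It follows that $j^*=j$, since otherwise the direct path from event $j^*$ of $R$ to $a$ would meet $U\cap W$.

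By (W), the edge $e$ has a leftward arc $y\to v$ within $W\setminus I$. It is not fixed, since $v\notin U$. By (G3) it does not come from a late race, since $y\notin P^\tau$ and $v\notin F^\tau$. So it comes from an early left-read race with write $y$, whose events both lie outside $I$.

By (R), $y\in F_b\cap W$. On the other hand, all $F_b$-events of $L$ lie in $U$, hence outside $W$. Thus $L$ is exceptional, a contradiction.

*No smaller position qualifies.* Suppose that $i_0$ qualifies, with $\ell\le i_0<i$. Let $z$ be event $i_0+1$ of $L$, and put
$$D=\{f\in I: z\preceq f\}.$$
By the definition of $\ell$, the set $D$ avoids $P$ and the process $R$. It therefore lies in unrecorded processes of the right part, at or to the left of $L$.

Obtain $\sigma_1$ from $\sigma$ by moving $D$ to just after $I\setminus D$, preserving the order within each set. This is a linear extension of $\prec$. We determine which races it can violate.

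- A race that was late is violated only if $r\in D$ and $w'\in I\setminus D$. This is excluded by (G2).
- A race that was early is violated only if $w'\in D$, $w\in I\setminus D$ and $r\notin I\setminus D$. Neither of its events is then in $P$, so by (R) it is right-read. If it lay to the left of $e$, the path from $z$ to $w'$ would visit its reading process before $w$. This would give $w\in D$.

Thus $\sigma_1$ violates only races on $e$ with $w'\in D$. We repair these by replacing its grid path on $e$.

The new path $\pi$ follows $\sigma_1$ to $(i_0,j)$. It then follows the assumed path until it first meets the segment of $\sigma$ from $(i,j)$ to $(i_1,j^*)$, and from there it follows $\sigma$. The two monotone paths do meet, because $i_0<i$ and $i^*\ge i_1$. The path $\pi$ is legal and passes through the grid points of $I\setminus D$ and $W$. Whenever it orders two events differently from $\sigma_1$, it puts the event of $R$ first.

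On $M=W\setminus(I\setminus D)$, combine program order, the order $\pi$, and the arcs of $\sigma_1$ that are not on $e$. We claim that this relation is acyclic.

A cycle must disagree with $\sigma_1$ somewhere, so it crosses $e$ leftwards. It cannot stay within $L$ and $R$, since $\pi$ is a linear order. It therefore traverses the whole chain leftwards, including $e^*$. The endpoints of $e^*$ are recorded and have no events in $D$. So the cycle uses a leftward arc of $\sigma$ on $e^*$ within $W\setminus I$, and there is none.

Now list $I\setminus D$ as in $\sigma$, then $M$ in a topological order, then the remaining events as in $\sigma$. This is a solution. No core event of $I$ occurs later than before, and the last one occurs strictly earlier. This contradicts normality. ∎

Each gap adds $O(1)$ integers to the description, and there are $O(\rho)$ chains. This proves Lemma 6.

### 4.5 The Realization Algorithm

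**Procedure $\mathsf{Search}_c$.** Blocks with at most two processes are solved directly. For every other block, proceed as follows.

1. Decode all descriptions of the length given by Lemma 6. Keep the results that are downward closed, together with the empty set and the full set.
2. Join $J$ to $J'$ if $J'$ can be reached from $J$ by legal steps outside the core, followed by at most one legal core step.
3. Find a path from the empty set to the full set.

The test in step 2 takes polynomial time. Try each choice of the final step. While the core is idle, it suffices to find a legal grid path for each chain edge separately. These paths merge as in Lemma 2, because removing the core leaves a forest.

Finally, merge the block solutions. Any output is a witness. By Lemma 6, the search succeeds whenever a witness exists and the width is at most $c$. This also holds with extra arcs.

**Theorem 9.** *Suppose that all blocks have cycle rank at most $\rho$, where $\rho\ge1$. For an annotation of width $\omega$, one can find a witness or report that none exists in time $n^{O(\rho(\omega+1)\log k)}$, without knowing $\omega$. Consequently, exploration takes time $(2N)^{O(\rho\log n\log k)}$.*

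*Proof.* For $c=1,2,\dots$, enumerate the sets $\Phi$ of $c$ pairs that meet the first condition for a front. Run $\mathsf{Search}_c$ on each $H[\Phi]$ with the extra arcs $r\to w'$. At the first $c$ for which all runs fail, return the result of $\mathsf{Search}_c$ on $H$.

A successful run shows that $\omega\ge c$. Conversely, suppose that $\omega\ge c$, and choose a front $\Phi$ of size $c$ with $H[\Phi]$ minimal. Then $H[\Phi]$ has no front of size $c+1$, because deleting a pair from it would give a front of size $c$ with a smaller past. So the run on $H[\Phi]$ succeeds.

The loop therefore stops at $c=\omega+1$, and the final search is complete. The exploration bound follows from Lemmas 3 and 4. ∎

## 5 The Hardness of Exploration

A *flag* is a fresh variable, initially $0$. One process sets it to $1$. Another reads it once and halts if it sees $0$. A trace *accepts* if it reaches a designated local state.

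### 5.1 Rings

SETH [10] states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\varepsilon)v})$.

**Theorem 10.** *Under SETH, programs on rings cannot be explored in time $N\cdot n^{O(1)}$.*

*Proof.* Suppose that time $O(Nn^d)$ suffices for an integer $d\ge1$. Take a $q$-CNF formula with $v$ variables and $T$ clauses. Put $k=2d+3$ and $h=\lfloor v/(4k)\rfloor$. Split the variables into groups $X_2,\dots,X_{k-1}$ of size $h$ and a remainder $Y$. Let $X_1=X_k=\emptyset$.

*Positions.* Process $i$ moves from a start position, through all pairs $(\alpha,t)$ in lexicographic order, to an end position. Here $\alpha$ is an assignment to $X_i$, and the *phase* $t$ ranges from $0$ to $\Lambda=2k+T$. The process is *active* at these pairs. It is *engaged* if also $k-i<t<\Lambda-(k-i)$. We impose three rules.

1. Process $i$ leaves its start before process $i+1$ does, and reaches its end after process $i+1$ does.
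2. Process $k$ is active throughout the period in which process $1$ is engaged.
3. Suppose that process $i<k$ is engaged in phase $t$ while process $i+1$ is at $(\alpha,t')$. Then $|t-t'|\le1$. If $t=k+j$ for a clause $j$ and $t'=t+1$, then $\alpha$ satisfies clause $j$.

*Code.* Each move is a block of code. Rules 1 and 2 order certain moves. We enforce them by flags, set at the end of the earlier block and read at the beginning of the later one.

Each pair of positions forbidden by rule 3 has a fresh variable. Before entering a position, a process writes its identifier to all variables of that position. After leaving, it reads them and halts if it sees another identifier. If a forbidden pair is ever occupied, the earlier writer cannot pass its check. Conversely, if blocks are run atomically and obey the rules, every check succeeds. By the flags of rule 1, process $1$ finishes its last block only if every process has passed every check.

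At the very beginning, processes $1$ and $k$ write $0$ and $1$, respectively, to a variable $z_y$ for each $y\in Y$. Every combination of final values is possible. They also write their identifiers to a variable $g_j$ for each clause $j$. Process $1$ does so just before leaving phase $k+j$, and process $k$ just after leaving it.

After its last block, process $1$ reads all $z_y$ and obtains an assignment $\beta$ to $Y$. For each clause $j$ not satisfied by $\beta$, it reads $g_j$ and halts unless it sees its own identifier. If it does not halt, it accepts.

*Correctness.* Consider an accepting trace. While process $1$ is engaged, all processes are active, and hence engaged by rule 3. So their assignments $\alpha_i$ stay fixed during this period. Suppose that no $\alpha_i$ satisfies clause $j$. While process $1$ is in phase $k+j$, induction on $i$ shows that every phase is at most $k+j$. Process $k$ therefore writes $g_j$ last, so $\beta$ must satisfy the clause.

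Conversely, take a satisfying assignment. Schedule the initial writes to produce $\beta$, and move processes $1,\dots,k$ in turn to $(\alpha_i,0)$. Then advance them one phase at a time, in the order $1,\dots,k$. When leaving phase $k+j$ for a clause not satisfied by $\beta$, use instead the order $i,\dots,k,1,\dots,i-1$, where $\alpha_i$ satisfies that clause. Finally, run processes $k,\dots,1$ to their ends. This trace accepts.

*Counting.* For fixed $k$ and $q$ we have $n\le2^{2h}v^{O(1)}$. A class in which process $1$ does not finish its last block is determined by the halting points of the processes. There are at most $(n+1)^k\le2^{v/2}v^{O(1)}$ such classes. There are at most $(T+1)2^{|Y|}$ others. Since $|Y|\ge3v/4$, exploration decides the formula in time
$$2^{v-(k-2)h+2dh}\,v^{O(1)}=2^{v-h}\,v^{O(1)}.$$
As $k$ does not depend on $q$, this refutes SETH. ∎

**Remark 11.** Take $Y=\emptyset$, $h=1$ and $k=v+2$ instead. The program then has polynomial size, and all accepting traces realize one explicit annotation. So realization is NP-complete on rings.

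### 5.2 Blocks of Large Cycle Rank

The *fan* of order $m$ is a path on $m$ vertices plus a hub adjacent to all of them. The *necklace* of order $m$ is a cycle of length $m$ with a new vertex joined to both ends of each edge.

**Lemma 12.** *For each $m\ge3$, every 2-connected graph of sufficiently large cycle rank has $K_{2,m}$, the fan of order $m$, or the necklace of order $m$ as a minor.*

*Proof.* Put $t=m^2$. Suppose that $X$ and $Y$ are disjoint connected sets and that $t$ vertices of $Y$ have neighbors in $X$. Take a minimal tree in $Y$ containing those vertices. If it has at least $m$ leaves, we obtain $K_{2,m}$. Otherwise one of its paths contains $m$ of those vertices, and we obtain a fan. So assume that no such $X$ and $Y$ exist.

Taking $X$ to be a single vertex and $Y$ the rest shows that all degrees are below $t$. Large cycle rank then gives many vertices of degree at least three. After suppressing the vertices of degree two, some two vertices are far apart. A cycle $Z$ through these two contains many vertices of degree at least three.

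Each such vertex is attached to a chord of $Z$ or to a component outside $Z$. Each chord or component has at least two and fewer than $t$ attachments, and each vertex is attached to fewer than $t$ of them. We can therefore greedily choose $t^2$ disjoint paths that meet $Z$ exactly in their two ends.

Cut $Z$ at an edge and regard the pairs of ends as intervals. Either $t$ intervals share an edge, or $t$ intervals are pairwise disjoint. In the first case, split $Z$ at that edge. One side together with the interiors of these paths, and the other side, form forbidden sets $X$ and $Y$. In the second case we obtain a necklace by contraction. ∎

**An intermediate problem.** We are given columns $1,\dots,m$ and a linearly ordered set of *links*, each joining two consecutive columns. Each column has a sequence of *demands*. A demand is a set of at most three links incident to that column. We must choose one link from each demand so that

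- the choices within each column are nondecreasing, and
- no link is chosen by both of its columns.

**Lemma 13.** *This problem is NP-hard.*

*Proof.* SAT is NP-hard when the incidence graph is planar, clauses have at most three literals, and variables occur at most three times [6]. In polynomial time, a planar graph can be drawn with vertices as disjoint vertical segments in integer columns, and edges as horizontal segments that meet only their own end vertices [13]. After a small perturbation, the edges have distinct heights.

Cut the edges into unit links, ordered by height and then from left to right. List the following demands from bottom to top in each column.

- An edge passing through the column demands one of its two links there.
- A clause demands one of its incident links.
- A variable has one demand for each pair of a positive and a negative incident link. One polarity occurs at most once, and we order these demands by the other link.

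If a clause chooses an edge, every intermediate column must choose the link towards the variable. The variable then cannot choose that edge. Its demands ensure that clauses never choose both of its polarities, so a solution gives a satisfying assignment.

Conversely, given a satisfying assignment, let clauses choose true literals and variables choose false ones. Intermediate columns choose towards the variable on true edges and towards the clause on false edges. ∎

**Theorem 14.** *On each of the three families of Lemma 12, acceptance is NP-hard for programs with $N=O(n^2)$.*

*Proof.* We need pairwise nonadjacent *clients* $C_1,\dots,C_m$ whose removal leaves a connected *backbone*. Each client has two designated neighbors. For each $i<m$, two disjoint backbone paths must join those of $C_i$ to those of $C_{i+1}$. A path may be a single vertex. All three families provide this.

- In $K_{2,m+1}$, take $m$ vertices of the large side as clients. The paths are the two vertices of the small side.
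- In a fan with path $B_0C_1B_1\cdots C_mB_m$, use $B_i$ and the path from $B_{i+1}$ through the hub to $B_{i-1}$.
- In a necklace where $C_i$ is adjacent to $B_{i-1}$ and $B_i$, use $B_i$ and the rest of the main cycle.

*Clients.* We reduce from Lemma 13. Each demand of column $i$ has two variables, called *gates* and initially $0$. Client $C_i$ shares one with each designated neighbor. For each demand in order, it writes $1$ seven times, alternating between the two gates. Finally it sets a completion flag. Clients never read.

A neighbor *opens* a link for $C_i$ by reading its gates for all demands of $C_i$ that contain the link, and then writing $0$ to them. It halts if it reads $1$.

*Backbone.* The backbone runs one round per link, in order, and passes a token along its edges by flags. For a link between columns $i$ and $i+1$, orient the two paths so that $Q_1$ leads from $C_i$ to $C_{i+1}$ and $Q_2$ leads back. Each process performs its actions of the round in this order.

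1. The token visits the first vertex of $Q_1$ and then the first vertex of $Q_2$.
2. On each path independently, the first vertex opens the link for its client. A signal then passes along the path by flags, and the last vertex opens the link for the other client.
3. The token passes from the last vertex of $Q_1$ to the last vertex of $Q_2$, where the next round begins.

After the last round, the token tours the backbone to check all completion flags. It tours again to check that every gate holds $0$. Its last holder then accepts.

*Correctness.* Consider an accepting trace. Every client write falls within an opening of its gate, since otherwise the next read of that gate would fail. A demand has at most six openings, so two of its seven writes fall within the same one. A write to the other gate lies between them, and thus two openings overlap.

Openings of different rounds are ordered, so the overlapping ones belong to the same link. Choose that link. The choices of each client are nondecreasing. On $Q_1$ the opening for $C_i$ comes first, and on $Q_2$ it comes second. Hence the openings cannot overlap for both clients, and no link is chosen from both sides.

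Conversely, take a solution. Since $Q_1$ and $Q_2$ are disjoint, both can be paused between the reads and the writes of their openings for the client that chose the link. That client then performs the writes of the demands concerned. The resulting trace accepts.

*Counting.* All accepting traces have the same annotation. Its reads are covered by two causal chains. One contains the reads of step 1 and of $Q_2$. The other contains the reads of $Q_1$, of step 3 and of the final tours.

In any maximal trace, call a read *failed* if it is executed with a different source. At most two failed reads are minimal in the intended causal order, and each has at most four possible sources. These data determine the class. Events with no failed predecessor are executed. Any other event is either not executed, or is a read of a flag that is never set, after which its process halts. Hence $N\le(4n+1)^2$. ∎

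### 5.3 The Trichotomy

*Proof of Theorem 1.* Item 1 was proved in Section 3.

The upper bound in item 2 is Theorem 9. A large block of bounded cycle rank contains a long chain, and hence a long cycle. So $\mathcal G$ contains every ring, and Theorem 10 applies.

In item 3, Lemma 12 shows that $\mathcal G$ contains arbitrarily large members of one of the three families. It then contains the whole family, and Theorem 14 applies. Exploration decides acceptance, because equivalent traces visit the same local states. ∎

## 6 Related Work

**Exploration.** Chalupa et al. [5] introduced the observation equivalence, annotations, and the classification of programs by architecture. Their bound counts classes of all traces, whereas ours counts only classes of maximal traces. Abdulla et al. [1] obtain polynomial time per class for a fixed number of processes. Lemma 3 uses the idea from [2, 1] of discovering alternative sources in completed traces. Kokologiannakis et al. [11] show that optimal DPOR is possible in polynomial space. Our algorithms have no such space guarantee.

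**Realization.** Gibbons and Korach [8] proved NP-completeness and used the search over position vectors. Mathur, Pavlogiannis and Viswanathan [12] proved W[1]-hardness in the number of processes and improved the algorithm for trees. Biswas and Enea [4] decomposed transactional consistency along biconnected components. Theorem 1(1) is essentially a combination of [4] and [1]. On a ring, these methods give a bound exponential in the number of processes, however few classes the program has.

**Counting.** Counting classes is #P-hard for the Mazurkiewicz equivalence [3] and for the reads-from equivalence [16]. Those results measure time against the program size alone, and do not classify architectures by the cost of listing classes.

**Techniques.** Graphs whose blocks have small cycle rank are the almost trees of Gurevich, Stockmeyer and Vishkin [9]. Representing the interleavings of two processes as grid paths is classical [15]. The division of variables in Theorem 10 follows the split-and-list method of Williams [14].

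## 7 Conclusions

For minor-closed classes of architectures, two parameters govern exploration under the observation equivalence. Under SETH, polynomial time per class is possible exactly when the blocks have bounded size. Unless NP has quasi-polynomial-time algorithms, quasi-polynomial total time is possible exactly when the blocks have bounded cycle rank. Rings lie between these two boundaries.

We do not know whether rings can be explored in time polynomial in $n+N$. It also remains open how the classification changes under weaker memory models.
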